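# Sequential Calibration with Few Forecast Switches: The Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a calibrated forecaster has to change its forecast. Let $\gamma\in(0.58,0.61)$ be the minimax exponent of binary sequential calibration, recently characterized by Noarov (2026) and Zou (2026). We show that against a fixed sequence of $T$ outcomes, the optimal expected calibration error with $S\le T^\gamma$ switches is $T/S^{1/\gamma-1}$, up to factors polylogarithmic in $S$. Thus about $T^\gamma$ switches are necessary and sufficient for the minimax rate. Average error $\epsilon$ takes $\widetilde\Theta(\epsilon^{-\gamma/(1-\gamma)})$ switches, a factor $1/\epsilon$ fewer than updating at regular intervals.

The upper bound rests on a dichotomy for bounded processes. Either a long block of outcomes fluctuates little more than coin flips do, or it contains predictable upward and downward stretches. These stretches repair errors at least as fast as the extra fluctuation creates them. The optimal forecaster is obtained through the minimax theorem. We also give an explicit forecaster whose expected error and expected number of switches are both $O(T^{2/3})$.

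## 1 Introduction

Revising a published probability is often costly, since decisions based on it have to be revised too. A useful forecaster should therefore be both calibrated and stable. For forecasts $p_t\in[0,1]$ and outcomes $y_t\in\{0,1\}$, we measure these properties by
$$
\operatorname{CalErr}_T=\sum_{p}\Big|\sum_{t\le T:\,p_t=p}(y_t-p)\Big|,
\qquad
\operatorname{Sw}_T=\#\{t<T:p_{t+1}\ne p_t\}.
$$

The classical bound on the expected error is $O(T^{2/3})$ (Foster and Vohra, 1998). Dagan et al. (2024) improved the exponent. Zhang (2026) obtained such an improvement in polynomial time, for every fixed outcome sequence, by feeding their procedure a random surrogate mean. His analysis uses the fact that the forecaster is *sparse in value*: it announces few distinct probabilities. It need not be *sparse in time*. The surrogate is redrawn every round, and the forecast may jump across $[0,1]$ to cancel an old error. This suggests a question:

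<p align="center"><b><i>How many forecast switches does it take to beat $T^{2/3}$, and how many to reach the optimal rate?</i></b></p>

Let $V(T,S)$ be the smallest expected error that a forecaster making at most $S$ switches can guarantee on every fixed sequence. Without a switching constraint, the value is $\widetilde\Theta(T^\gamma)$ (Zou, 2026), where $0.58008<\gamma<0.60791$ (Noarov, 2026). We determine the whole trade-off.

**Theorem 1.** *There is an absolute constant $C$ such that for all integers $T,S\ge1$, with $\bar S=\min\{S,T^\gamma\}$,*
$$
\frac{1}{C\log_2^C(2\bar S)}\cdot\frac{T}{\bar S^{1/\gamma-1}}
\;\le\; V(T,S)\;\le\;
C\log_2^C(2\bar S)\cdot\frac{T}{\bar S^{1/\gamma-1}}.
$$
*The lower bound also holds if only $\mathbb E[\operatorname{Sw}_T]\le S$ is required.*

In particular, charging one unit of error for each switch does not change the minimax exponent.

The obvious way to save switches is to update only at $S$ equally spaced times. Every such forecaster has worst-case error $\widetilde\Omega(T/S^{1-\gamma})$, because the adversary can repeat each bit between updates. The exponent $1-\gamma$ is below $0.42$, whereas the exponent $1/\gamma-1$ in Theorem 1 exceeds $0.64$. An explicit forecaster achieves the intermediate exponent $1/2$.

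**Theorem 2.** *For $1\le S\le T$, there is a forecaster using $O(1)$ arithmetic operations per round that satisfies $\mathbb E[\operatorname{Sw}_T]\le S$ and $\mathbb E[\operatorname{CalErr}_T]\le 2T/\sqrt S+2S$ on every fixed sequence.*

To prove Theorem 1, we may assume by the minimax theorem that the law of the outcomes is known. The forecaster plays blocks of about $\tau=T^{1-\gamma}$ rounds, with at most three switches per block. The difficulty is that a block sum may fluctuate by far more than $\sqrt\tau$.

We show that such a block behaves like $M$ steps of some size $u$, and that a noticeable fraction of these steps have a predictable direction. Both directions occur. By switching to an old forecast for one such step, the forecaster removes about $u$ units of error there. A sign-preservation strategy, restarted at suitable times, creates less error than this per block, so errors do not accumulate.

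### 1.1 Related Works

**Rates for sequential calibration.** Qiao and Valiant (2021) introduced sign preservation to prove lower bounds, and Dagan et al. (2024) used it for upper bounds. Explicit exponents followed (Dai and Fishelson, 2026; Chen, 2026). Noarov (2026) and Zou (2026) characterized $\gamma$ and showed that it is the same for adaptive and oblivious adversaries. Noarov also attains it efficiently. These forecasters may change their forecast every round, and we know of no earlier determination of the rate under a switching budget.

We use two results of Zou, stated in Section 3. Our corrections and placements, and the charging argument in Lemma 6, adapt his response rule from rounds to blocks. That rule in turn develops the bias-removal and bias-placement phases of Dagan et al. The reduction to a known law follows Hart (2022). The new ingredients are the block dichotomy (Lemma 3) and the repair mechanism built on it.

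**Online learning with few switches.** Lazy regret minimization was studied by Kalai and Vempala (2005) and Altschuler and Talwar (2018), among others. Theorem 2 combines the randomly shifted grid of Kalai and Vempala with the tracking forecast of Mannor, Shamma and Arslan (2007). Random rounding of a deterministic forecast goes back to Kakade and Foster (2008).

**Variation and predictability.** The proof of Lemma 3 uses two familiar devices. One is controlling variation by counting jumps, as in proofs of Lépingle's (1976) inequality. The other is a dyadic recursion that bounds variance by conditional means, as in Peligrad and Utev (2005).

## 2 Problem Setting

The horizon $T$ is known, and the sequence $y_1,\dots,y_T$ is fixed before play. The forecast $p_t$ depends on $y_1,\dots,y_{t-1}$ and on private randomness. We set
$$
V(T,S)=\inf\ \max_{y\in\{0,1\}^T}\mathbb E[\operatorname{CalErr}_T],\qquad V(T)=V(T,T),
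$$
where the infimum is over forecasters that always satisfy $\operatorname{Sw}_T\le S$.

Fixing the sequence is necessary. Following Oakes (1985), an adaptive adversary can play $y_t=1$ exactly when $p_{t-1}<1/2$, which forces error at least $T/2-S-1$.

We use two elementary facts. Adding or deleting one round changes the error by at most $1$. Also, we may allow forecasts outside $[0,1]$, because clipping them to $[0,1]$ increases neither the error nor the number of switches. Both facts remain true for outcomes in $[0,1]$.

## 3 The Minimax Exponent and the Prefix Table

This section states the results we borrow. Zou writes $E$ for $\gamma$. The only numerical information about it used in our proofs is $1/2\le\gamma\le2/3$.

**Lemma 1** (Zou, 2026, Theorem 1). *For all $T\ge1$, $V(T)\ge 2^{-44}T^\gamma(1+\log_2T)^{-6}$.*

Consider words over the alphabet $\{0,\dots,n-1\}$. A position in a word is *$+$-safe* if every later letter is at least the letter at that position. It is *$-$-safe* if every later letter is at most that letter.

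A *table* assigns an action in $\{+,-,\downarrow\}$ to every nonempty word. The action at a position is the one assigned to the prefix ending there. The *cost* of a word is
$$
\frac1n\sum_{s\in\{+,-\}}\#\{s\text{-safe positions with action }s\}
\;+\;n\cdot\#\{(c,s):\text{some $s$-safe position has letter $c$ and action}\downarrow\}.
$$

**Lemma 2** (Zou, 2026, Lemma 8 with $B=1$). *For all $n,H\ge1$, there is a table under which every word of length at most $H$ costs $O(H^\gamma\log(2H))$. The implied constant is absolute.*

## 4 Algorithm

The upper bound in Theorem 1 will follow by rescaling from the next statement.

**Proposition 1.** *For every $T$ and every finite $Y\subset[0,1]$, some forecaster makes at most $180T^\gamma$ switches and has expected error $O(T^\gamma\log^{46}(2T))$ on every sequence in $Y^T$. The implied constant does not depend on $Y$.*

A constant forecast handles bounded $T$. So in proving the proposition we assume that $T$ exceeds a sufficiently large absolute constant. Put
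$$
L=\log_2T,\qquad \Lambda=L^4,
$$
and let $\tau$ be the power of $4$ with $T^{1-\gamma}\le\tau<4T^{1-\gamma}$.

**Types.** A *type* is a triple $(u,M,\mathcal W)$. Here $u>0$, the number $M\in[1,\tau]$ is a power of $4$, and the *window* $\mathcal W$ is a half-open interval of length
$$
d=uM/\tau .
$$
We use the following types.

- The *quiet* type is $(2,\tau,[0,2))$.
- A *noisy* type has $u=a/(2L^3)$ for a power of two $a\in[1,2\tau]$, and has $d\le1/4$. Its window is $[(k-1)d/4,(k+3)d/4)$ for an integer $0\le k\le4/d$.

There are at most $L^2$ noisy pairs $(u,M)$, each with at most $5/d$ windows.

**Plans.** Fix a law of $(y_1,\dots,y_\tau)$. A *plan* consists of a random length $\rho\in\{1,\dots,\tau\}$ and a random, possibly empty, interval of rounds $J\subseteq[1,\rho]$. It may use independent coins tossed at its start. Whether $t\le\rho$ and whether $t\in J$ must be determined before $y_t$ is revealed. Define
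$$
I=[1,\rho]\setminus J,\qquad
\mu=\frac{\mathbb E\sum_{t\in I}y_t}{\mathbb E|I|},\qquad
\xi=\sum_{t\in I}(y_t-\mu).
$$
The expectations include the coins, and $\mathbb E\xi=0$.

**Lemma 3** (Block dichotomy). *Every finitely supported law on $[0,1]^\tau$ can be assigned a type, a plan $\Pi_0$ with $J=\emptyset$, and, if the type is noisy, two more plans $\Pi_+,\Pi_-$, with the following properties.*

*(a) Each plan satisfies*
$$
\Pr(\rho=\tau)\ge\tfrac12,\qquad \mathbb E|I|\ge\tfrac\tau3,\qquad \mu\in\mathcal W,\qquad |\xi|\le\Lambda u\sqrt M .
$$

*(b) Under $\Pi_s$ with $s\in\{+,-\}$, we have $\Pr(J\ne\emptyset)=1/\Lambda$. For every $p$ within distance $d/2$ of $\mathcal W$, the gain $g=s\sum_{t\in J}(y_t-p)$ satisfies $|g|\le\Lambda u$. Its conditional expectation is at least $2u$, given any history immediately after which $J$ begins.*

The proof is in Section 5.5.

**Ledgers.** The forecaster keeps a separate *ledger* for each type. Fix a type, write $\mathcal W=[x_0,x_0+d)$, and let $H$ be the least power of $4$ with
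$$
H^{1-\gamma}\ge\Lambda^4M. \tag{1}
$$
Note that $\log H=O(L)$ and $M\le H^\gamma$.

The ledger has levels $n=\sqrt M,2\sqrt M,4\sqrt M,\dots,\sqrt H$. Level $n$ divides $\mathcal W$ into half-open cells of width $w=d/n$, indexed by $c=0,\dots,n-1$. Each cell has two *accounts*, $(n,c,+)$ and $(n,c,-)$. Their forecast values are, respectively,
$$
p=x_0+(c-\tfrac12)w\qquad\text{and}\qquad p=x_0+(c+\tfrac32)w .
$$
All these values lie within $d/2$ of $\mathcal W$.

Each account has a *live balance* $Z$ and a *retired balance* $R$, both initially zero. Each level $n<\sqrt H$ also keeps two initially empty words, one for even cells and one for odd cells. Both words use the table of Lemma 2 with parameters $n,H$.

---

**Algorithm 1: Block forecaster for a known law on $Y^T$**

Extend the outcomes by zeros after round $T$. Repeat the following steps, which form one *block*, until at least $T$ rounds have been played.

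1. **Choose the ledger.** Apply Lemma 3 to the conditional law of the next $\tau$ outcomes. The remaining steps use the ledger of the resulting type.

2. **Choose the plan.** If the type is noisy and some account has $|R|\ge\Lambda u$, call the block *armed*. Make one such account the *side account*, and use $\Pi_{-\operatorname{sgn}R}$. Otherwise use $\Pi_0$. Let $\mu$ be the mean of the chosen plan.

3. **Choose the main account.** If some account has $Z\neq0$ and $\operatorname{sgn}(Z)(\mu-p)\le-w/2$, choose one such account and call the block a *correction*. Otherwise call it a *placement*, and scan the levels in increasing order until an account is chosen. At level $n$, let $c$ be the cell containing $\mu$.
   - If $n=\sqrt H$, choose $(n,c,+)$.
   - Otherwise append $M$ copies of $c$ to the word of its parity. If any new position has action $\downarrow$, go to the next level. If none does, choose $(n,c,\sigma)$, where $\sigma$ is the action of at least half the new positions.

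4. **Play.** Toss the plan's coins and follow it.
   - In rounds of $I$, forecast the main account's value $p$ and add $y_t-p$ to its live balance.
   - In rounds of $J$, forecast the side account's value $p$ and add $y_t-p$ to its retired balance.
   - In a correction, end the block as soon as the main account's live balance reaches or crosses zero. Discard the overshoot, set $Z=0$, and call the block *cut*.

5. **Retire.** After every $(H/M)$-th placement of this ledger, add each account's $Z$ to its $R$, set all live balances to zero, and empty the words.

---

Step 5 keeps every word at length at most $H$. Since the outcomes do not depend on the forecasts, the variables $\rho,I,\xi$ of a plan are well defined even when its block is cut.

## 5 Analysis

Sections 5.1 and 5.2 prove Proposition 1. Sections 5.3 and 5.4 prove the two theorems, and Section 5.5 proves Lemma 3.

### 5.1 Number of Switches

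Let $F=\lceil2T/\tau\rceil$, so that $T^\gamma/2\le F\le3T^\gamma$.

**Lemma 4.** *With probability at least $1-2e^{-F/2}$, there are fewer than $20F$ blocks, and hence at most $180T^\gamma$ switches.*

*Proof.* Call a block *full* if it lasts $\tau$ rounds. Fewer than $T+\tau\le2T$ rounds are played, so at most $F$ blocks are full. Each placement is full with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability of $4F$ or more placements is at most $e^{-F/2}$.

A cut sets a nonzero live balance to zero, and only a placement can make a zero live balance nonzero. So there are no more cuts than placements. Outside the event above, fewer than $5F$ blocks are therefore full or cut.

Every block is full or cut with conditional probability at least $1/2$. The probability that there are at least $20F$ blocks, of which at most $5F$ are full or cut, is thus at most $e^{-5F/2}$. Finally, a block causes at most three switches: one at its start and two around $J$. ∎

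### 5.2 Proof of the Calibration Bound

Every term $y_t-p_t$ is entered in a balance belonging to the value $p_t$. Hence the calibration error after the last block is at most
$$
\underbrace{\sum|Z|}_{\text{live term}}\;+\;\underbrace{\sum|R|}_{\text{retired term}}\;+\;\sum|\text{discarded overshoots}|. \tag{2}
$$
All forecast values lie in $[-1,3]$, so each overshoot has magnitude at most $3$.

We first record the concentration we need. For a given ledger, put
$$
\beta=72\Lambda^2u\ln T,\qquad \Phi=\Lambda^3uH^\gamma .
$$

**Lemma 5.** *With probability at least $1-3T^{-2}$, the following hold for every range of consecutive blocks.*

*(i) Fix an account of level $n$ and a sign $s$. Consider the blocks in the range that have this main account. If none of them is cut, then, summing over them,*
$$
\sum\big(s\xi-\tfrac w2|I|\big)\le\beta n .
$$

*(ii) Fix a noisy ledger and consider its armed blocks in the range. If $P$ of them are placements, their realized gains at the side accounts satisfy*
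$$
\sum g\ge Pu/\Lambda-3\Lambda^2u\ln T .
$$

*Proof.* We use $e^x\le1+x+x^2$ for $|x|\le1$. There are at most $T$ blocks.

(i) Let $K=\Lambda u\sqrt M$. Since $n\ge\sqrt M$, we have $w\tau=uM/n\le K$. The main account is chosen before the plan's coins are tossed. So by Lemma 3(a), the variable $D=s\xi-w|I|/2$ has $|D|\le2K$ and conditional mean at most $-w\tau/6$. For
$$
\theta=\frac{w\tau}{24K^2}=\frac1{24\Lambda^2un},
$$
its conditional exponential moment satisfies $\mathbb Ee^{\theta D}\le1-\theta w\tau/6+4\theta^2K^2=1$.

Start at the $k$-th block. Multiply the factors $e^{\theta D}\mathbf 1\{\text{not cut}\}$ over this block and the later ones with the same main account. Each factor is known when its block ends, so the product is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $T^3$ with probability at most $T^{-3}$. Take a union bound over $k$ and $s$.

(ii) Let $\theta=1/(\Lambda^2u)$. Given that $J$ begins, Lemma 3(b) yields
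$$
\mathbb Ee^{-\theta g}\le1-2\theta u+\theta^2\Lambda^2u^2=1-\theta u .
$$
A cut cannot occur during $J$, and the realized gain is zero if $J$ is never reached. Thus $\mathbb Ee^{-\theta g}\le1$ in an armed correction. An armed placement is never cut and reaches $J$ with probability $1/\Lambda$, so there $\mathbb Ee^{-\theta g}\le e^{-\theta u/\Lambda}$.

Consequently $\exp\big(\theta(Pu/\Lambda-\sum g)\big)$ is a supermartingale, when started at the $k$-th block and taken over the armed blocks of that block's ledger. Apply Ville's inequality and a union bound over $k$. ∎

For the next two lemmas, assume that the event of Lemma 5 holds.

**Bound of the live term.**

**Lemma 6.** *In every ledger, $\sum|Z|\le\Phi$ after step 4 of every block.*

*Proof.* Fix such a moment, and consider only the blocks of this ledger since its last retirement. Let $\mathcal C$ be the total cost of its current words. There are $O(L)$ words, so $\mathcal C=O(L^2H^\gamma)$ by Lemma 2.

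Take an account $(n,c,\sigma)$ with $Z\neq0$, and let $s=\operatorname{sgn}Z$. Let $k$ be the last block at whose start this account had $sZ\le0$. Then block $k$ has it as main account. Block $k$ is a placement, because a correction neither starts from a zero balance nor ends with the opposite sign. No later block with this main account is cut, since that would reset $Z$.

Summing over the blocks from $k$ on with this main account, Lemma 5(i) gives
$$
|Z|\le\sum\big(s\xi+s(\mu-p)|I|\big)\le\beta n+\sum\big(\tfrac w2+s(\mu-p)\big)|I| .
$$
In the last sum, corrections contribute at most zero. A placement has $\sigma(\mu-p)\in[w/2,3w/2]$. It contributes at most zero if $\sigma=-s$, and at most $2w\tau=2uM/n$ if $\sigma=s$. Therefore
$$
|Z|\le\beta n+\frac{2uM}{n}\,\mathbf 1\{\sigma=s\}\cdot\#\{\text{placements in this account from block }k\text{ on}\}. \tag{3}
$$

We next identify safe positions. At every placement after block $k$, this account was ineligible for correction, so that placement's mean $\mu'$ satisfies $s(\mu'-p)>-w/2$. Its level-$n$ cell thus has index at least $c-1$ if $s=+$, and at most $c+1$ if $s=-$. Each word contains letters of only one parity. Hence, for $n<\sqrt H$, all level-$n$ positions written by the placements counted in (3) are $s$-safe.

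Similarly, the level-$n/2$ cell of $\mu'$ has index at least $\lfloor c/2\rfloor-1$ if $s=+$, and at most $\lfloor c/2\rfloor+1$ if $s=-$. So for $n>\sqrt M$, the positions written by block $k$ at level $n/2$ are $s$-safe.

Now sum the second term of (3) over all accounts. Below the last level, each counted placement contributes at least $M/(2n)$ to $\mathcal C$. At the last level there are at most $H/M$ placements. The sum is therefore at most $4u\mathcal C+2u\sqrt H$.

For the first term, suppose $n>\sqrt M$. Block $k$ passed through level $n/2$, so one of its positions there has action $\downarrow$. The pair $(\lfloor c/2\rfloor,s)$ then contributes $n/2$ to $\mathcal C$, and at most four accounts share this pair. The first level has $2\sqrt M$ accounts. So the first terms sum to at most $8\beta\mathcal C+2\beta M$.

Since $M$ and $\sqrt H$ are at most $H^\gamma$, the total is $O(\Lambda^2L^3uH^\gamma)$. This is at most $\Phi$ for large $T$. ∎

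**Bound of the retired term.** By Lemma 6, one retirement increases $\sum|R|$ by at most $\Phi$. By (1), this inflow per placement is
$$
\Phi M/H\le u/\Lambda, \tag{4}
$$
which is no more than the repair rate in Lemma 5(ii).

**Lemma 7.** *In every noisy ledger, $\sum|R|\le2\Phi$ at the end of play.*

*Proof.* We may assume that the ledger is used. Its first block is unarmed, so it has a last unarmed block. At the start of that block, each of its at most $4\sqrt H$ accounts has $|R|<\Lambda u$.

Suppose that $P$ placements of this ledger follow that block. From the start of that block there are at most $1+PM/H$ retirements. In an armed block, the side account starts with $|R|\ge\Lambda u\ge|g|$, so step 4 changes $|R|$ by exactly $-g$. By Lemma 5(ii) and (4), the final balances satisfy
$$
\sum|R|\le4\Lambda u\sqrt H+\Big(1+\frac{PM}H\Big)\Phi-\frac{Pu}\Lambda+3\Lambda^2u\ln T\le2\Phi. \qquad ∎
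$$

**Combining the bounds.** Assume the events of Lemmas 4 and 5. The minimality of $H$ and the inequality $\gamma/(1-\gamma)\le2$ give
$$
\Phi\le4\Lambda^{11}uM^{\gamma/(1-\gamma)} .
$$
A noisy pair $(u,M)$ has at most $5/d=5\tau/(uM)$ ledgers, each contributing at most $3\Phi$ to (2). Together they contribute at most
$$
60\Lambda^{11}\tau M^{(2\gamma-1)/(1-\gamma)}\le60\Lambda^{11}\tau^{\gamma/(1-\gamma)}=O(L^{44}T^\gamma),
$$
where we used $\gamma\ge1/2$ and $M\le\tau$. There are at most $L^2$ such pairs.

The live term of the quiet ledger is also $O(L^{44}T^\gamma)$. By (4), its retired term is at most the number of blocks, which is $O(T^\gamma)$. The overshoots total $O(T^\gamma)$. Deleting the rounds after $T$ costs at most $\tau=O(T^\gamma)$. Hence $\operatorname{CalErr}_T=O(L^{46}T^\gamma)$.

Now freeze the forecast once $\lfloor180T^\gamma\rfloor$ switches have been made. This changes nothing on the event of Lemma 4. The two events fail with total probability $O(T^{-2})$, and after clipping the error never exceeds $T$. So for every law on $Y^T$, some forecaster obeys the switching budget on all sequences and has expected error $O(L^{46}T^\gamma)$. Fixing its coins makes it deterministic.

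The forecast values belong to a finite set that depends only on $T$. Consider the finite zero-sum game between sequences in $Y^T$ and deterministic forecasters that use these values and obey the budget. The minimax theorem gives one mixture of such forecasters with the same error bound on every sequence. This proves Proposition 1. ∎

### 5.3 Proof of Theorem 1

**Upper bound.** For $S<180$, a constant forecast suffices. Otherwise let
$$
m=\min\{T,\lfloor(S/180)^{1/\gamma}\rfloor\},\qquad \ell=\lceil T/m\rceil .
$$
Divide the rounds into at most $m$ runs of length $\ell$, padding the last run with zeros. Apply Proposition 1 to the sequence of run averages, with $Y=\{0,1/\ell,\dots,1\}$, and hold each forecast throughout its run.

There are at most $S$ switches. The error is at most $\ell$ times the error on the averages, plus $\ell$ for the padding. Its expectation is therefore $O(Tm^{\gamma-1}\log^{46}(2m))$. Since $m=\Theta(\bar S^{1/\gamma})$, the upper bound follows.

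**Lower bound.** By Lemma 1, there is an integer $m=O(S^{1/\gamma}\log^{12}(2S))$ such that $V(m')\ge4S$ for all $m'\ge m$.

Suppose first that $m\le T$, which implies $\bar S=\Theta(S)$ by Proposition 1. Put $\ell=\lfloor T/m\rfloor$ and $m'=\lfloor T/\ell\rfloor\ge m$. Given a forecaster with $\mathbb E[\operatorname{Sw}_T]\le S$ on every sequence, we build one for horizon $m'$. Feed each bit to the given forecaster $\ell$ times, and report the forecast it makes before the first copy. Fill the remaining rounds, fewer than $\ell$, with zeros.

The forecasts within a run differ from the reported one only if the run contains a switch. Thus the error $\operatorname{CalErr}'$ of the new forecaster satisfies
$$
\ell\operatorname{CalErr}'\le\operatorname{CalErr}_T+2\ell\operatorname{Sw}_T+\ell .
$$
On some sequence, $\mathbb E[\operatorname{CalErr}']\ge4S$. On the corresponding repeated sequence,
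$$
\mathbb E[\operatorname{CalErr}_T]\ge\ell(2S-1)\ge\frac{TS}{2m}
=\Omega\Big(\frac{T}{S^{1/\gamma-1}\log^{12}(2S)}\Big).
$$

If instead $m>T$, then $T=O(\bar S^{1/\gamma}\log^{12}(2\bar S))$. In this case
$$
T/\bar S^{1/\gamma-1}=T^\gamma\big(T/\bar S^{1/\gamma}\big)^{1-\gamma}=O\big(T^\gamma\log^{6}(2\bar S)\big),
$$
and $\log T=O(\log(2\bar S))$. The claim then follows directly from Lemma 1. ∎

### 5.4 Proof of Theorem 2

Put $\alpha=\sqrt S/T$ and $w=1/\sqrt S$. Maintain the surrogate
$$
x_1=0,\qquad x_{t+1}=x_t+\alpha(y_t-x_t)\in[0,1].
$$
Before play, partition $\mathbb R$ into cells of width $w$ with a uniformly random shift. In round $t$, forecast the midpoint of the cell containing $x_t$.

Let $N$ count the rounds $t\le T$ for which $x_t$ and $x_{t+1}$ lie in different cells. The surrogate does not depend on the shift, and it moves by at most $\alpha$ per round. So $\mathbb E[\operatorname{Sw}_T]\le\mathbb EN\le\alpha T/w=S$.

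For a cell $c$, let $f_c(x)$ be the length of $c\cap[0,x]$. In a round not counted by $N$, every cell satisfies
$$
\alpha(y_t-x_t)\mathbf 1\{x_t\in c\}=f_c(x_{t+1})-f_c(x_t).
$$
In a counted round, the absolute differences between the two sides sum over $c$ to at most $2\alpha$. Telescoping gives
$$
\sum_c\Big|\sum_{t:\,x_t\in c}(y_t-x_t)\Big|\le\frac1\alpha+2N .
$$
Replacing $x_t$ by the midpoint adds at most $wT/2$. Taking expectations proves the theorem. ∎

### 5.5 Proof of Lemma 3

**Choosing the center and the length.** For $q\in[0,1]$ and an interval of rounds $B$, let $X^q(B)=\sum_{t\in B}(y_t-q)$. Define
$$
G^q_t=\max\Big(\sum_jX^q(B_j)^2\Big)^{1/2},
$$
where the maximum is over families of disjoint intervals $B_j\subseteq[1,t]$. The triangle inequality gives
$$
G_0^q=0,\qquad 0\le G^q_t-G^q_{t-1}\le1,\qquad |G^q_t-G^{q'}_t|\le\tau|q-q'| .
$$
Let $m(q)$ be the smallest median of $G^q_\tau$. It is $\tau$-Lipschitz in $q$. Let $\rho(q)$ be the first $t$ with $G_t^q>m(q)$, or $\tau$ if there is none. Then
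$$
\Pr(\rho(q)=\tau)\ge\tfrac12,\qquad G^q_{\rho(q)}\le m(q)+1,\qquad \Pr\big(G^q_{\rho(q)}\ge m(q)\big)\ge\tfrac12 .
$$

The function $f(q)=\mathbb EX^q([1,\rho(q)])$ satisfies $f(0)\ge0\ge f(1)$. Choose consecutive multiples $q<q'$ of $1/\tau$ with $f(q)\ge0\ge f(q')$. Fix this $q$ and drop the superscript. We have $\mathbb EX([1,\rho(q)])\ge0$ and $\mathbb EX([1,\rho(q')])\le1$. So a suitably biased coin, choosing between these two stopping times, gives a length $\rho$ with
$$
0\le\mathbb EX([1,\rho])\le1. \tag{5}
$$
We still have $\Pr(\rho=\tau)\ge1/2$. The Lipschitz bounds give $G_\rho\le m(q)+3$ and $\Pr(G_\rho\ge m(q)-2)\ge1/2$.

Let $A$ be the least power of two that is at least $m(q)+3$. Then $G_\rho\le A\le2\tau$. All our plans use the length $\rho$.

**The quiet case.** Suppose $A\le\Lambda\sqrt\tau$. Assign the quiet type and take $J=\emptyset$. By (5), $|\mu-q|\le2/\tau$. Hence $|\xi|\le A+2\le2\Lambda\sqrt\tau$, and (a) holds.

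From now on, suppose $A>\Lambda\sqrt\tau$. Then $m(q)-2\ge A/2-5\ge A/3$, so
$$
\mathbb EG_\rho^2\ge A^2/18. \tag{6}
$$

**Finding a predictable scale.** We define nested partitions of $[1,\rho]$ into *steps* of ranks $i=0,\dots,\log_2A$. There are at most $L$ ranks. The steps of rank $0$ are single rounds. A step of rank $i\ge1$ is formed by joining consecutive steps of rank $i-1$ until their union $B$ has $|X(B)|\ge2^i$, or until $\rho$ is reached.

All endpoints are stopping times. By induction, every initial segment of a rank-$i$ step has $|X|\le2\cdot2^i$. Every subinterval of such a step therefore has $|X|\le4\cdot2^i$.

For a random interval $B$ delimited by stopping times, let $e(B)$ be the conditional expectation of $X(B)$ given the coin and the outcomes before $B$. Summing over the steps of rank $i$, put
$$
Q_i=\sum_BX(B)^2,\qquad \Gamma_i=\mathbb E\sum_B|e(B)| .
$$

We first claim that on every path,
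$$
G_\rho^2\le12\tau+144\sum_{i\ge1}Q_i. \tag{7}
$$
Take a family of disjoint intervals attaining $G_\rho$. Its members with $|X(B)|\le12$ satisfy $X(B)^2\le12|B|$, and together contribute at most $12\tau$.

Any other member has $6\cdot2^i<|X(B)|\le12\cdot2^i$ for some rank $i\ge1$. An interval meeting at most two steps of rank $i$ has $|X|\le6\cdot2^i$. So $B$ contains a whole rank-$i$ step $B'$ that is not the last one. Then $|X(B')|\ge2^i$, and $X(B)^2\le144X(B')^2$. Disjoint intervals give distinct steps, which proves (7).

Next, expand the square of each step of rank $i+1$ to get
$$
Q_{i+1}-Q_i=2\sum_{B\text{ of rank }i}P_B\,X(B).
$$
Here $P_B$ is the sum of $X$ over the earlier rank-$i$ steps within the same rank-$(i+1)$ step. It is known before $B$ begins, and $|P_B|<2^{i+1}$. Therefore
$$
\mathbb EQ_{i+1}-\mathbb EQ_i\le4\cdot2^i\Gamma_i .
$$
Since $Q_0\le\tau$, combining this with (6) and (7) yields
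$$
A^2/18\le12\tau+144L\big(\tau+4L\max_i2^i\Gamma_i\big).
$$
As $A^2>L^8\tau$, some rank $i$ has $2^i\Gamma_i\ge c_0A^2/L^2$, where $c_0>0$ is an absolute constant. For this rank, set
$$
a=2^i,\qquad M=(A/a)^2,\qquad u=\frac a{2L^3},\qquad \Gamma=\Gamma_i\ge\frac{c_0aM}{L^2}.
$$
Trivially $\Gamma\le\tau$. It follows that $a\ge c_0L^6$, and then that $M\le L^2\tau/(c_0a)\le\tau$.

**Finding both directions.** Every rank-$i$ step except the last has $|X|\ge a$, and $G_\rho\le A$. So there are at most $M+1$ such steps. Split them further at the multiples of $\tau/M$. This gives at most $2M$ *pieces*, each of length at most $\tau/M$ and with $|X|\le4a$.

By the tower property and Jensen's inequality, refining the partition cannot decrease $\mathbb E\sum|e|$. Summing over pieces, we thus have $\mathbb E\sum|e|\ge\Gamma$, while $\mathbb E\sum e\in[0,1]$ by (5). For each sign $s$, it follows that
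$$
\mathbb E\sum_B\max\{s\,e(B),0\}\ge(\Gamma-1)/2\ge\Gamma/3 .
$$

Call a piece *$s$-good* if $s\,e(B)\ge4u$. This is known before the piece begins. The other pieces contribute at most $8uM=4aM/L^3\le\Gamma/6$ to the sum. The good pieces contribute at most $8aM$ on any path. Hence
$$
\Pr(\text{some piece is }s\text{-good})\ge\frac{\Gamma}{48aM}\ge\frac{c_0}{48L^2}\ge\frac1\Lambda .
$$
In the plan $\Pi_s$, let $J$ be the first $s$-good piece, if there is one. Keep or drop it using an independent coin, so that $\Pr(J\ne\emptyset)=1/\Lambda$ exactly. In $\Pi_0$, let $J=\emptyset$.

**Checking the conclusions.** A good piece has length at most $\tau/M$, so its existence implies $4u\le\tau/M$. Thus $d=uM/\tau\le1/4$. Assign the noisy type with these $u,M$ and with window index $k=\lfloor4q/d\rfloor$. Its window contains every point within $d/4$ of $q$.

In each of the three plans, $\mathbb E|I|\ge(1/2-1/\Lambda)\tau\ge\tau/3$. Using (5) and $u\ge c_0L^3/2$, we obtain
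$$
|\mu-q|=\frac{|\mathbb EX([1,\rho])-\mathbb EX(J)|}{\mathbb E|I|}
\le\frac{3(1+4a/\Lambda)}\tau
=\frac{3+24u/L}{\tau}
\le\frac u{4\tau}\le\frac d4 .
$$
So $\mu\in\mathcal W$. Also,
$$
|\xi|\le A+4a+u/4\le6a\sqrt M\le\Lambda u\sqrt M .
$$
This proves (a).

If $p$ is within $d/2$ of $\mathcal W$, then $|p-q|\le2d$. The gain $g$ therefore differs from $sX(J)$ by at most $2d\tau/M=2u$. So $|g|\le4a+2u\le\Lambda u$, and its conditional mean when $J$ begins is at least $4u-2u=2u$. This proves (b). ∎

## 6 Discussion

The exponent that governs unrestricted calibration also governs the entire trade-off between error and switches. An optimal forecaster can hold each forecast for $\Omega(T^{1-\gamma})$ rounds on average, and holding it polynomially longer makes the error polynomially worse. Any future improvement in the numerical bounds on $\gamma$ carries over to Theorem 1.

We have not optimized the logarithmic factors. The optimal forecaster is also not efficient, since Algorithm 1 uses the conditional law of a whole block and the minimax theorem removes that knowledge nonconstructively. Zhang's correction layer replaces the minimax step when only the next conditional mean is needed. Whether an analogous layer exists for blocks, giving the rate of Theorem 1 in polynomial time, remains open.
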